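# Nearly Optimal Curvature and Hessian Modification for Sparse Linear Equality-Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsgren and Murray obtained a feasible descent direction and a feasible direction of negative curvature from one factorization of the KKT-matrix. Their pivot rule can destroy sparsity, and the curvature found can be an exponentially small fraction of the best available. We give a deterministic method that attains a fraction $1-\epsilon$ of the most negative feasible curvature and modifies the Hessian by at most $1+\epsilon$ times the least amount possible. The analysis is for exact real arithmetic with square roots. Given an ordering of the $N\times N$ KKT-matrix whose symbolic Cholesky factor has at most $\tau$ elements per column, the method takes $O(N\tau^2(\log\log(4/\epsilon))^2)$ operations. This bound is independent of the numerical values of the data, and the constraints may be rank deficient. For fixed $\epsilon$, it is of the order of the usual bound for one Cholesky factorization. If subcubic matrix multiplication is used, a corresponding bound holds for every assembly tree of degree at most three.

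**Keywords:** Linear equality constraints, negative curvature, modified Newton method, assembly tree, prune and search, arithmetic complexity.

## 1. Introduction

This paper concerns the search directions of second-derivative methods for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad Ax=b, \tag{1.1}$$

where $f\in C^2$, and both the $m\times n$ matrix $A$ and the Hessian of $f$ are sparse. Let $g$ and $H$ be the gradient and Hessian at a feasible point, and let the columns of $Z$ be an orthonormal basis for the null space of $A$. A Newton step is found from an equation with the *KKT-matrix*

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},$$

whose order is $N=n+m$. The usefulness of this step depends on

$$\lambda_*=\lambda_{\min}(Z^THZ).$$

When $\lambda_*$ is below a tolerance $\delta>0$, a modified Newton method alters $H$ before computing a descent direction $s$. When $\lambda_*<0$, it also needs a direction $d$ with $Ad=0$ and $d^THd<0$. Ideally, $d$ would have Rayleigh quotient $\lambda_*$, and the alteration would have norm $\delta-\lambda_*$. The reduced Hessian $Z^THZ$ is usually dense, so one wishes to approach this ideal without forming it.

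Forsgren and Murray [FM90, Theorems 4.1 and 4.2] extended the unconstrained method of Moré and Sorensen [MS79] by restricting the pivots in an $LBL^T$-factorization of $K$. If $A$ has full row rank and the level set is compact, their single factorization gives bounded feasible directions with

$$-g^Ts\ge c_1\|Z^Tg\|^2,\qquad \|Z^Tg\|\ge c_2\|s\|,\qquad d^THd\le-c_3\lambda_*^2\ \ \text{if }\lambda_*<0. \tag{1.2}$$

The positive constants are only shown to exist, and no bound on fill-in is given. Other schemes based on the factors of $K$ are due to Conn and Gould [CG84], Gould [Gou99] and Forsgren [For02]. Higham and Cheng [HC98] study modifications of least norm. A common alternative is to refactorize with trial shifts of $H$ until the inertia is correct, see Wächter and Biegler [WB06].

In exact arithmetic, one such trial is now known to be cheap. Given a tree decomposition of width $\tau$, Fürer, Hoppen and Trevisan [FHT21] find the inertia of a symmetric matrix in $O(N\tau^2)$ operations. Solomonik [Sol25] gives an implicit factorization in $O(N\tau^{\omega-1})$ operations, where $\omega$ is the exponent of matrix multiplication. Bisection, first on the exponent and then on the value, approximates a negative $\lambda_*$ to relative accuracy $\epsilon$ with

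$$O\big(\log\log(4\|H\|/|\lambda_*|)+\log(1/\epsilon)\big) \tag{1.3}$$

of these factorizations. The determinant-based method of Louis and Vempala [LV15] likewise takes a number of steps that is logarithmic in the accuracy. A doubly logarithmic dependence is known for polynomial zeros [Ren87], tridiagonal matrices [BP98] and dense matrices [PC99]. These matrix bounds measure the error against $\|H\|$, and they either carry powers of $\log n$ or do not exploit sparsity.

We replace (1.3) by $O((\log\log(4/\epsilon))^2)$. The dependence on the data disappears, the dependence on $\epsilon$ becomes doubly logarithmic, and no factor $\log N$ is introduced. The main result is Theorem 6.1. It gives (1.2) with explicit constants, including $c_3=(1-\epsilon)^2$, for $A$ of any rank. As far as we know, the operation count is new even when $m=0$ and $H$ is tridiagonal. All counts refer to exact arithmetic on a given assembly tree, under the cost conventions of Section 2.3.

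Section 3 describes a factorization that tests one shift. Section 4 finds the magnitude of $\lambda_*$ from tests on systems of geometrically decreasing size. This is the prune-and-search principle of Megiddo [Meg83], and the idea of making successive tests on a tree cheaper appears in Frederickson [Fre91]. Section 5 refines the estimate along a chain of subspaces. Both sections use condensation of interior variables, a standard tool in structural eigenvalue computations [Guy65, BL04, BS05]. Our contribution is to arrange these tools so that the error and the work are bounded without any assumption on the spectrum.

## 2. Basics

### 2.1. Terminology

Norms are Euclidean, and logarithms are to base two. The null space of $A$ is denoted by $\mathcal N$. For a subspace $\mathcal S$, let

$$\lambda(\mathcal S)=\min\{x^THx:\ x\in\mathcal S,\ \|x\|=1\},\qquad \lambda(\{0\})=+\infty,$$

so that $\lambda_*=\lambda(\mathcal N)$. A minimizer $x$ satisfies

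$$w^THx=\lambda(\mathcal S)\,w^Tx\qquad\text{for all }w\in\mathcal S. \tag{2.1}$$

An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. For $\epsilon\in(0,1)$ we write $\ell=\log\log(4/\epsilon)$.

### 2.2. Assembly trees

Each row index of $K$ is either a *variable* or a *constraint*. An *assembly tree* is a tree $T$ of maximum degree at most three, with a set of indices $F_t$, called the *front*, at each node $t$. Two conditions are imposed.

1. The nodes whose fronts contain a given index form a nonempty connected subtree.
2. If $K_{ij}\ne0$, then some front contains both $i$ and $j$.

Thus $T$ is a tree decomposition of the graph of $K$, of the kind used in multifrontal methods [DR83]. We store $K$ as a sum of symmetric matrices $K_t$ supported on $F_t\times F_t$, by assigning each nonzero element to one front. The tree and the assignment depend only on the sparsity pattern, and are regarded as given. The triple $(H,A,T)$ is called a *system*.

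The *separator* $S_e$ of an edge $e$ is the intersection of the fronts at its ends. An index of $F_t$ is *internal* to $t$ if it lies in no other front, and *shared* otherwise. Let $n_t=1+|F_t|$, and let $q_t$ be the number of shared indices in $F_t$. Each of these lies in the separator of an edge at $t$. The row of $K$ belonging to an internal index is stored entirely in $K_t$.

The *local space* $\mathcal N_t$ consists of the vectors in $\mathcal N$ that vanish outside the variables internal to $t$. By the second condition,

$$v^Tw=v^THw=0\qquad\text{for }v\in\mathcal N_t,\ w\in\mathcal N_{t'},\ t\neq t'. \tag{2.2}$$

An edge is *contracted* by merging its ends, uniting their fronts and adding their matrices. The separators of the other edges do not change.

### 2.3. The measure of work

The results hold under either of the following conventions.

* **Classical multiplication.** Let $\beta=3$ and $W=\nu\max_t n_t^3$, where $\nu$ is the number of nodes.
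* **Subcubic multiplication.** Fix $\gamma\in(\omega,3]$ and a dyadic rational $\beta\in(\omega,\gamma)$, and let $W=\sum_t n_t^\gamma$. For $\gamma=3$, Strassen's algorithm suffices, with $\beta=23/8$.

The number $W$ always refers to the original system, and $\sum_t n_t^\beta\le W$. Constants in $O(\cdot)$ depend only on $\beta$ and $\gamma$.

We use the following facts on dense matrices with dimensions at most $r$, see also [BCS97, Chapter 16]. Products, inverses, null-space bases and maximal independent sets of rows can be computed in $O(r^\beta)$ operations [IMH82]. For symmetric $M$, so can the characteristic polynomial [Kel85] and a nonsingular $X$ with $X^TMX$ diagonal [Sol25, Theorem 4.2]. We refer to the last computation as *diagonalizing* $M$. Applied to a Gram matrix and followed by a scaling, it orthonormalizes a basis. For $\beta=3$, all these tasks have classical algorithms.

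The first lemma provides a sequence of coarser trees. The construction is that of Frederickson's topology trees [Fre97].

**Lemma 2.1.** *There are assembly trees $T_0=T,T_1,\dots$, where $T_{j+1}$ is obtained from $T_j$ by contracting a matching that contains at least one sixth of the edges. The matching depends only on the shape of $T_j$ and is found in linear time. There is a constant $\rho\in[5/6,1)$ such that, whenever $T_j$ has an edge,*

$$\sum_{t\in T_j}(1+q_t)^\beta\le18\rho^jW. \tag{2.3}$$

**Proof.** A tree with $\nu\ge2$ nodes has at most $\nu/2-1$ nodes of degree three. Hence at least half of its edges have an end of degree at most two. Color the edges with three colors so that adjacent edges differ. One color gives a matching of such edges that contains at least one sixth of all edges. Contracting it creates no degree above three.

We claim that $\sum_{e\in T_j}(1+|S_e|)^\beta\le\rho^jW$. The sum has at most $(5/6)^j\nu$ terms, so under the first convention we may take $\rho=5/6$. Under the second, root $T$ and charge each edge to its lower end. This gives $\sum_e(1+|S_e|)^\gamma\le W$. Since $\nu\le W$, Hölder's inequality yields

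$$\sum_{e\in T_j}(1+|S_e|)^\beta\le W^{\beta/\gamma}\big((5/6)^jW\big)^{1-\beta/\gamma},$$

and we take $\rho=(5/6)^{1-\beta/\gamma}$. Finally, $(1+q_t)^\beta\le9\sum_{e\ni t}(1+|S_e|)^\beta$, and each edge has two ends. ∎

## 3. A Null-Space Factorization

### 3.1. Normalized nodes

A system with matrices $\bar H$ and $\bar A$ *represents* a subspace $\mathcal U\subseteq\mathcal N$ if $\bar H=Q^THQ$, where $Q$ has orthonormal columns and maps the null space of $\bar A$ onto $\mathcal U$. Since $Q$ preserves norms and curvature, we identify vectors with their images. When a system is being transformed, $H$, $A$ and $\mathcal N$ refer to its current state.

A node $t$ is *normalized* if it has at most $q_t$ internal constraints, and its internal variables fall into two groups:

* $r_t=\dim\mathcal N_t$ *free* variables, which occur in no constraint and whose coordinate vectors span $\mathcal N_t$;
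* at most $q_t$ other variables.

For such a node,

$$n_t\le r_t+3q_t+1. \tag{3.1}$$

The rows of $H$ belonging to the free variables are written $(M_t\ \ B_t)$. Here $M_t$ is the $r_t\times r_t$ diagonal block. The columns of $B_t$ belong to the remaining variables of $F_t$, of which there are at most $2q_t$.

**Lemma 3.1.** *A node $t$ can be normalized in $O(n_t^\beta)$ operations, by an orthonormal substitution for its internal variables and the deletion of internal constraints. The subspace represented and the other nodes are unchanged, and $n_t$ does not increase.*

**Proof.** Let $x$ and $y$ be the internal and shared variables of $F_t$. Write the internal constraints as $A_1x+A_2y=0$, and let $A_3$ hold the coefficients of $x$ in the shared constraints. For every vector of $\mathcal N$, the part $x$ lies in

$$\mathcal X=\{x:\ A_1x\in\operatorname{range}(A_2)\}.$$

This is the null space of $PA_1$, where the rows of $P$ span the left null space of $A_2$. On $\mathcal X$, the map $x\mapsto(A_1x,A_3x)$ has kernel $\mathcal N_t$. Its rank is at most the number of columns of $A_2$ plus the number of rows of $A_3$, which is $q_t$.

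Compute an orthonormal basis $Q$ of $\mathcal X$ that begins with a basis of $\mathcal N_t$, and substitute $x=Qz$. The variables $z$ fall into the two required groups. The internal constraints now have the matrix $(A_1Q\ \ A_2)$, whose rank is $\operatorname{rank}(A_2)\le q_t$. Retain a maximal independent set of its rows. ∎

To pass to a smaller subspace we use *artificial constraints*, in the sense of [FM90, Section 7]. Up to $n_t$ homogeneous linear constraints on the variables of $F_t$ may be added as internal constraints of $t$. The node can then be normalized again in $O(n_t^\beta)$ operations. No separator and no other local space is affected.

### 3.2. Testing a shift

The next theorem is a null-space form of the bounded-front eliminations in [FHT21] and [Sol25]. We include a proof because we need a basis of $\mathcal N$ and a bound for fronts of unequal size.

**Theorem 3.1.** *For any system and any scalar $c$, one can compute in $O(\sum_tn_t^\beta)$ operations a matrix $Y$ in product form and a diagonal matrix $D$, such that the columns of $Y$ are a basis of $\mathcal N$ and*

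$$Y^T(H-cI)Y=D.$$

*Multiplication of a vector by $Y$ or $Y^T$ takes $O(\sum_tn_t^2)$ operations.*

**Proof.** Replace $H$ by $H-cI$. From now on, substitutions need not be orthonormal. Root the tree at a leaf, and process children before parents. When $t$ is reached, its children will have been contracted into it, so its shared indices form the separator to its parent.

Normalize $t$ and diagonalize $M_t$. The free variables split as $(z_1,z_2)$, with

$$(M_t\ \ B_t)=\begin{pmatrix}D_1&0&B_1\\0&0&B_2\end{pmatrix},$$

where $D_1$ is diagonal and nonsingular. Let $y$ denote the other variables of $F_t$. The substitution $z_1=\bar z_1-D_1^{-1}B_1y$ removes $B_1$. A nonsingular substitution for $z_2$ makes all but at most $2q_t$ rows of $B_2$ zero. These steps alter only $K_t$, and they alter no constraint.

The variables $\bar z_1$, and the components of $z_2$ with zero rows, are now coupled to nothing. Remove them and record their diagonal elements in $D$. At most $4q_t$ internal indices remain. Contract $t$ into its parent.

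A node has at most two children, and their separators lie in its original front. Hence $n_t$ never grows by more than a factor nine. At the root $q_t=0$, so no index remains. The composition of the substitutions maps the removed variables bijectively onto $\mathcal N$. This map is $Y$, and it has one factor of order $O(n_t)$ for each node. ∎

We call this computation a *test at $c$*. The inequality $\lambda(\mathcal N)\ge c$ holds if and only if $D$ has no negative element. If it fails, a column of $Y$ gives $x\in\mathcal N$ with $x^THx<c\|x\|^2$.

Suppose that $c_0-\lambda(\mathcal N)$ is known to lie in an interval $[a,b]$ with $a>0$. A test at $c_0-\sqrt{ab}$ halves $\log(b/a)$. Repeating this is called *geometric bisection*.

## 4. Pruning

This section determines a negative $\lambda_*$ within a factor four in $O(W)$ operations. The starting point is that directions on which $H$ is much larger or much smaller than $|\lambda_*|$ can be removed at little loss. The first removal is static condensation [Guy65]. The second resembles deflation in the updating of eigenvalues [BNS78].

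**Lemma 4.1.** *Let $\lambda=\lambda(\mathcal N)<0$, let $0<\eta\le1/4$, and let $\mathcal L$ be a subspace of $\mathcal N$. Assume one of the following.*

*(a) $w^THw\ge|\lambda|\,\|w\|^2/\eta$ for all $w\in\mathcal L$, and $\mathcal U=\{x\in\mathcal N: w^THx=0\text{ for all }w\in\mathcal L\}$.*

*(b) $\|Hw\|\le\eta|\lambda|\,\|w\|$ for all $w\in\mathcal L$, and $\mathcal U=\{x\in\mathcal N: w^Tx=0\text{ for all }w\in\mathcal L\}$.*

*Then $\lambda\le\lambda(\mathcal U)\le(1-2\eta)\lambda$.*

**Proof.** The first inequality holds because $\mathcal U\subseteq\mathcal N$. In both cases $\mathcal N=\mathcal U\oplus\mathcal L$. Write a unit minimizer for $\lambda$ as $x=u+w$, with $u\in\mathcal U$ and $w\in\mathcal L$.

In case (a), (2.1) gives $w^THw=w^THx\le|\lambda|\,\|w\|$, so $\|w\|\le\eta$. Then $u^THu=\lambda-w^THw\le\lambda$ and $\|u\|\le1+\eta$. The claim follows from $(1+\eta)^{-2}\ge1-2\eta$.

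In case (b), (2.1) gives $|\lambda|\,\|w\|^2=|w^THx|\le\eta|\lambda|\,\|w\|$, so again $\|w\|\le\eta$. Therefore

$$u^THu=\lambda-2w^THx+w^THw\le\lambda+3\eta^2|\lambda|\le(1-2\eta)\lambda<0.$$

The claim follows from $\|u\|\le1$. ∎

To choose $\mathcal L$, we need the magnitudes of the eigenvalues of each $M_t$. The classical root-squaring process of Graeffe provides them at a cost that does not depend on their range.

**Lemma 4.2.** *Let $M$ be symmetric of order $r$, with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_r|$. Numbers $\mu_i\ge0$ with $\mu_i/2\le|\lambda_i|\le2\mu_i$ can be computed in $O(r^\beta)$ operations.*

**Proof.** Let $k$ be the least positive integer with $2^k\ge r$, and put $y_i=\lambda_i^{2^k}$. For a polynomial $\chi$, the product $\chi(x)\chi(-x)$ is a polynomial in $x^2$ whose zeros are the squares of those of $\chi$. Apply this step $k$ times to the characteristic polynomial. In $O(r^2k)$ further operations, we obtain the elementary symmetric functions $E_0=1,E_1,\dots,E_r$ of the $y_i$. They satisfy

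$$y_1\cdots y_i\le E_i\le2^r\,y_1\cdots y_i.$$

If $E_i=0$, then $\lambda_i=0$ and we set $\mu_i=0$. Otherwise $E_i/E_{i-1}$ is within a factor $2^r$ of $y_i$, and $k$ square roots give $\mu_i$. ∎

The two lemmas combine into a *pruning step*, which either locates $\lambda(\mathcal N)$ or removes about half of the free variables, counted with weights.

**Lemma 4.3.** *Consider a system with $\lambda=\lambda(\mathcal N)<0$, and let $0<\eta\le1/4$. In $O(\sum_tn_t^\beta)$ operations, one can produce one of the following.*

*(i) A number $\mu>0$ with $\eta\mu/2<|\lambda|\le2\mu/\eta$.*

*(ii) A system with the same tree and separators that represents a subspace $\mathcal U$ with $\lambda(\mathcal U)\le(1-2\eta)\lambda$. Its front sizes $n_t'$ satisfy, for some $k_t\ge0$,*

$$n_t'\le k_t+5q_t+1,\qquad \sum_tk_t^\beta\le\tfrac12\sum_t(n_t-1)^\beta. \tag{4.1}$$

**Proof.** Normalize all nodes. If every $r_t$ is zero, (3.1) gives (ii) with $\mathcal U=\mathcal N$ and $k_t=0$. Otherwise apply Lemma 4.2 to each $M_t$, and give each of its $r_t$ estimates the weight $r_t^{\beta-1}$. Find a weighted median $\mu$ of all estimates by linear-time selection [BFP+73]. The estimates below $\mu$ carry at most half of the total weight, and so do those above $\mu$. Two tests decide whether (i) holds or one of the following cases occurs.

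*Case 1: $|\lambda|\le\eta\mu/2$.* Let $k_t$ be the number of estimates at $t$ that are below $\mu$. Each of the other eigenvalues of $M_t$ has modulus at least $\mu/2$. It is also at least $\lambda>-\mu/2$, and hence at least $\mu/2$. By Sylvester's law of inertia, diagonalizing $M_t-(\mu/2)I$ gives a subspace $\mathcal L_t\subseteq\mathcal N_t$ of dimension at least $r_t-k_t$ on which $w^THw\ge(\mu/2)\|w\|^2$.

By (2.2), the sum $\mathcal L$ of the $\mathcal L_t$ satisfies Lemma 4.1(a). At each node, add the artificial constraints $w^THx=0$ for $w$ in a basis of $\mathcal L_t$.

*Case 2: $|\lambda|>2\mu/\eta$.* This includes the case $\mu=0$. Let $k_t$ be the number of estimates at $t$ that are above $\mu$. Diagonalizing $M_t^2-4\mu^2I$ gives a subspace of dimension at least $r_t-k_t$ on which $\|M_tw\|\le2\mu\|w\|$. Let $\mathcal L_t$ be its intersection with the null space of $B_t^T$, so that $\dim\mathcal L_t\ge r_t-k_t-2q_t$.

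For $w\in\mathcal L_t$, the vector $Hw$ equals $M_tw$ on the free variables of $t$ and vanishes elsewhere. These supports are disjoint for different nodes, so the sum $\mathcal L$ of the $\mathcal L_t$ satisfies Lemma 4.1(b). At each node, add the artificial constraints $w^Tx=0$ for $w$ in a basis of $\mathcal L_t$.

In either case, the constraints added at $t$ involve only variables of $F_t$, and the new system represents the subspace $\mathcal U$ of Lemma 4.1. The new local space has dimension $r_t-\dim\mathcal L_t\le k_t+2q_t$. After another normalization, (3.1) gives the first part of (4.1). The second part follows from

$$\sum_tk_t^\beta\le\sum_tk_tr_t^{\beta-1}\le\tfrac12\sum_tr_t^\beta.\qquad∎$$

Pruning does not remove shared indices. Algorithm 4.1 therefore alternates it with contraction, which turns shared indices into internal ones.

**Algorithm 4.1.** *An estimate of $|\lambda_*|$.*

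> Test at $0$; **if** $\lambda_*\ge0$ **then stop**;
>
> **for** $j=0,1,2,\dots$ **do**
>
> &emsp; $\eta\leftarrow2^{-j}/48$;
>
> &emsp; **repeat** six times
>
> &emsp;&emsp; Apply Lemma 4.3 to the current system;
>
> &emsp;&emsp; **if** the outcome is (i) **then**
>
> &emsp;&emsp;&emsp; Find $\sigma_0$ with $\sigma_0\le|\lambda|\le2\sigma_0$ by geometric bisection on the current system;
>
> &emsp;&emsp;&emsp; **return** $\sigma_0$;
>
> &emsp;&emsp; **else** replace the current system by the one in (ii);
>
> &emsp; **end repeat**
>
> &emsp; Contract the matching that takes $T_j$ to $T_{j+1}$;
>
> **end for**

**Theorem 4.1.** *Algorithm 4.1 terminates after $O(W)$ operations. It either establishes that $\lambda_*\ge0$, or establishes that $\lambda_*<0$ and returns $\sigma_0$ with $\sigma_0\le|\lambda_*|\le4\sigma_0$.*

**Proof.** Assume that $\lambda_*<0$. The sum of $2\eta$ over all pruning steps is at most $12\sum_j2^{-j}/48=1/2$. Hence the current system always has $\lambda_*\le\lambda\le\lambda_*/2$, which proves the bounds on $\sigma_0$.

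Let $\phi=(\sum_tn_t^\beta)^{1/\beta}$ for the current system, and let $\phi_j$ be its value at the start of stage $j$. Suppose that $T_j$ has an edge. By (4.1), (2.3) and Minkowski's inequality, a pruning step replaces $\phi$ by at most

$$2^{-1/3}\phi+5(18\rho^jW)^{1/\beta}.$$

Contracting a matching at most doubles $\phi$. Consequently,

$$\phi_{j+1}\le\tfrac12\phi_j+60(18\rho^jW)^{1/\beta}.$$

Since $\phi_0^\beta\le W$ and $\rho^{1/\beta}\ge5/6$, induction gives

$$\phi^\beta=O(\rho^jW) \tag{4.2}$$

throughout stage $j$, and also at the start of the first stage in which the tree is a single node.

For a single node $q_t=0$, so each pruning step at least halves $(n_t-1)^\beta$. Moreover $n_t-1\ge1$, because $\lambda<0$. Thus (4.2) continues to hold and the algorithm terminates.

Stage $j$ costs $O(\rho^jW)$ operations, apart from the final bisection. That bisection starts from the ratio $4/\eta^2$, so it needs $O(j+1)$ tests, each of cost $O(\rho^jW)$. The total is $O(W)$. ∎

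## 5. Refinement

After division of $H$ by $\sigma_0$, we may assume throughout this section that $-4\le\lambda_*\le-1$. A number $c$ is called an *$\epsilon$-estimate* of $\theta\in[-4,+\infty]$ if

$$c\le\min\{\theta,0\}\le c+\epsilon.$$

Clusters of eigenvalues prevent a direct use of a quadratically convergent iteration. We therefore estimate a nonincreasing sequence of numbers that ends with $\lambda_*$. Each number is either close to its predecessor, in which case little work is needed, or separated from it by a gap that gives quadratic convergence. The first lemma distinguishes the two cases. The use of bisection on the exponent to start a Newton iteration follows Ye [Ye94].

**Lemma 5.1.** *Let $-4\le\theta\le\theta'$, let $c_0$ be an $\epsilon$-estimate of $\theta'$, and let $\kappa\ge1$. Suppose that the inequality $\theta\ge c$ can be tested for any $c\le c_0$. Then $O(\ell+\log\kappa)$ tests give either an $\epsilon$-estimate of $\theta$, or a number $\Gamma\in(0,4]$ with*

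$$\Gamma\le c_0-\theta\le(1+1/\kappa)\Gamma. \tag{5.1}$$

**Proof.** If $\theta\ge c_0$, then $c_0$ is an $\epsilon$-estimate of $\theta$. If $c_0-\epsilon\le\theta<c_0$, then $c_0-\epsilon$ is one. Otherwise $\epsilon<c_0-\theta\le4$, and geometric bisection reduces the ratio $4/\epsilon$ to $1+1/\kappa$ in the stated number of tests. ∎

For a dense matrix, a suitable sequence is given by the derivatives of the characteristic polynomial. Renegar [Ren87] also uses derivatives to handle clusters, and bounds of the following kind are known [PC99].

**Lemma 5.2.** *If $M$ is symmetric of order $r$ and $\lambda_{\min}(M)\ge-4$, an $\epsilon$-estimate of $\lambda_{\min}(M)$ can be computed in $O(\ell r^\beta)$ operations.*

**Proof.** Let $\chi$ be the characteristic polynomial and $\xi_k$ the least zero of $\chi^{(k)}$, with $\xi_r=+\infty$. By Rolle's theorem, all zeros of $\chi^{(k)}$ are real, $\xi_k\le\xi_{k+1}$, and the remaining zeros of $\chi^{(k)}$ are at least $\xi_{k+1}$. Zero is an $\epsilon$-estimate of $\xi_r$.

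Suppose that $c_0$ is an $\epsilon$-estimate of $\xi_{k+1}$. Since $\chi^{(k)}$ is strictly monotone to the left of $\xi_{k+1}$, its sign at $c\le c_0$ decides whether $\xi_k\ge c$. Apply Lemma 5.1 with $\kappa=2r$.

If the outcome is (5.1), run Newton's method on $\chi^{(k)}$ from $x=c_0-(1+1/\kappa)\Gamma$. The error $h=\xi_k-x$ initially lies in $[0,\Gamma/(2r)]$. Let $a=\sum_z1/(z-x)$, where the sum is over the remaining zeros, so that $0\le a\le r/\Gamma$. One step replaces $h$ by $ah^2/(1+ah)$. Thus $h$ stays nonnegative, and $rh/\Gamma$ is replaced by at most its square. After $\lceil\ell\rceil$ steps, $x$ is an $\epsilon$-estimate of $\xi_k$.

Taking $k=r-1,\dots,0$ costs $O(r^2(\ell+\log r))$ operations once $\chi$ is known. ∎

For a sparse system, the Newton step is replaced by condensation at the current estimate. The next lemma bounds its error.

**Lemma 5.3.** *Let $\mathcal L\subseteq\mathcal S$ be subspaces, with $\theta=\lambda(\mathcal S)$ finite and $\lambda(\mathcal L)\ge\theta+\Gamma$, where $\Gamma>0$. Let $0\le\theta-c\le h\le\Gamma/2$, and define*

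$$\mathcal U=\{x\in\mathcal S:\ w^T(H-cI)x=0\text{ for all }w\in\mathcal L\}.$$

*Then $\theta\le\lambda(\mathcal U)\le\theta+4h^2/\Gamma$.*

**Proof.** The first inequality is immediate. As $H-cI$ is positive definite on $\mathcal L$, a unit minimizer for $\theta$ splits as $x=u+w$, with $u\in\mathcal U$ and $w\in\mathcal L$. By (2.1),

$$\Gamma\|w\|^2\le w^T(H-cI)w=w^T(H-cI)x=(\theta-c)w^Tx\le h\|w\|.$$

Hence $\|w\|\le h/\Gamma$ and $\|u\|\ge1/2$. Another use of (2.1) gives

$$u^T(H-\theta I)u=w^T(H-\theta I)w\le w^T(H-cI)w\le h^2/\Gamma.\qquad∎$$

The chain of subspaces comes from Lemma 2.1. For a node $t$ of $T_j$, let $\mathcal N_t$ now denote its local space for the original matrices $H$ and $A$. Put

$$\mathcal L_{-1}=\{0\},\qquad\mathcal L_j=\bigoplus_{t\in T_j}\mathcal N_t,$$

$$\mathcal U_j(c)=\{x\in\mathcal N:\ w^T(H-cI)x=0\text{ for all }w\in\mathcal L_j\}.$$

Each local space of $T_{j-1}$ is contained in one of $T_j$, so $\mathcal L_{j-1}\subseteq\mathcal L_j$.

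The inequality $\lambda(\mathcal L_j)\ge c$ can be tested in $O(W)$ operations. Indeed, for each $t\in T_j$, take the subtree of $T$ that is contracted to $t$, with its stored matrices, and delete the variables that are not internal to $t$. The result is a system with null space $\mathcal N_t$. These subtrees are disjoint, and Theorem 3.1 applies to each.

The following lemma shows that condensation is equally cheap.

**Lemma 5.4.** *Let $c<\lambda(\mathcal L_{j-1})$, and assume that $j=0$ or that $T_{j-1}$ has an edge. In $O(W)$ operations, one can construct a system $P_j(c)$ on $T_j$, with all nodes normalized, such that*

*(a) it represents $\mathcal U_{j-1}(c)$;*

*(b) its fronts satisfy $\sum_tn_t^\beta=O(\rho^jW)$;*

*(c) the sum of its local spaces is $\mathcal L_j\cap\mathcal U_{j-1}(c)$.*

**Proof.** We omit the argument $c$. Let $P_0$ be the original system, normalized. Suppose that $P_i$ has been constructed, where $i<j$. At each node, add the artificial constraints $w^T(H-cI)x=0$, where $w$ runs over the free coordinate vectors. Normalize, contract to $T_{i+1}$, and normalize again. This defines $P_{i+1}$.

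The matrix $H-cI$ is positive definite on $\mathcal L_i\subseteq\mathcal L_{j-1}$. Therefore

$$\mathcal L_i=\mathcal L_{i-1}\oplus(\mathcal L_i\cap\mathcal U_{i-1}).$$

By (c) for $P_i$, the added constraints select exactly $\mathcal U_i$ from $\mathcal U_{i-1}$. This proves (a). Positive definiteness also shows that all local spaces are zero just before the contraction. At that point $n_t\le3q_t+1$, and (2.3) gives (b) with a constant independent of $i$.

The accumulated substitution is the identity on the variables shared in $T_{i+1}$, and it acts separately on the internal variables of each node. Hence the local space of $t$ in $P_{i+1}$ is $\mathcal N_t\cap\mathcal U_i$. Now let $x=\sum_tx_t$ lie in $\mathcal U_i$, where $x_t\in\mathcal N_t$ and $t\in T_{i+1}$. A vector $w$ in a local space of $T_i$ lies in some $\mathcal N_t$. By (2.2), $w^T(H-cI)x_{t'}=0$ for $t'\ne t$. Since $x\in\mathcal U_i$, the same holds for $t'=t$. Thus every $x_t$ lies in $\mathcal U_i$, which proves (c).

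Step $i$ costs $O(\rho^iW)$ operations, and these costs sum to $O(W)$. ∎

**Theorem 5.1.** *If $-4\le\lambda_*\le-1$, an $\epsilon$-estimate of $\lambda_*$ can be computed in $O(\ell^2W)$ operations.*

**Proof.** Let $J$ be the first index for which $T_J$ is a single node or $\rho^J\log(4/\epsilon)\le1$. Then $J=O(\ell)$. Put $\mathcal S_j=\mathcal L_j$ for $j<J$, and $\mathcal S_J=\mathcal N$. We compute $\epsilon$-estimates of $\lambda(\mathcal S_j)$ for $j=0,\dots,J$, starting from the estimate zero for $j=-1$.

Fix $j$, let $\theta=\lambda(\mathcal S_j)$, and let $c_0$ be the preceding estimate. Apply Lemma 5.1 with $\kappa=16$, at a cost of $O(\ell W)$ operations. Only the outcome (5.1) requires further work. In that case $\lambda(\mathcal L_{j-1})\ge c_0\ge\theta+\Gamma$, and the numbers $c=c_0-17\Gamma/16$ and $h=\Gamma/16$ satisfy

$$0\le\theta-c\le h\le\Gamma/16. \tag{5.2}$$

Given (5.2), construct $P_j(c)$ and let $\mathcal U=\mathcal S_j\cap\mathcal U_{j-1}(c)$. By Lemma 5.3,

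$$-4\le\theta\le\lambda(\mathcal U)\le\theta+4h^2/\Gamma<0.$$

An $(\epsilon/2)$-estimate $\hat c$ of $\lambda(\mathcal U)$ is found in one of two ways.

* If $j<J$ or $T_j$ is a single node, then $\mathcal S_j=\mathcal L_j$. Lemma 5.4(c) and (2.2) give $\lambda(\mathcal U)=\min_t\lambda_{\min}(M_t)$, where the $M_t$ belong to $P_j(c)$. Take the least of the estimates from Lemma 5.2. This costs $O(\ell\rho^jW)$ operations.
* Otherwise $j=J$, and $P_J(c)$ represents $\mathcal U$. Use ordinary bisection on $[-4,0]$, with tests on $P_J(c)$. This costs $O(\rho^JW\log(4/\epsilon))=O(W)$ operations.

Set $c'=\hat c-4h^2/\Gamma$ and $h'=4h^2/\Gamma+\epsilon/2$. Then $0\le\theta-c'\le h'$. If $h'\le\epsilon$, then $c'$ is the required estimate. Otherwise $h'<8h^2/\Gamma$, so (5.2) holds for $c'$ and $h'$, and the step is repeated. The number $8h/\Gamma$ starts at $1/2$ and is replaced by at most its square each time. Since $\Gamma\le4$, there are $O(\ell)$ repetitions.

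Index $j$ therefore costs $O(\ell W+\ell^2\rho^jW)$ operations. Summation over $j\le J$ gives $O(\ell^2W)$. ∎

## 6. The Search Directions

### 6.1. Quality and cost

We can now state the main result. To avoid a trivial case, assume that $\mathcal N\ne\{0\}$.

**Theorem 6.1.** *Let $H$ be any symmetric matrix and let $A$ have any rank. Let an assembly tree for $K$ be given, with $W$ defined by either convention of Section 2.3. Let $g\in\mathbb R^n$, $\delta>0$ and $0<\epsilon<1$, and put $\sigma_*=\max\{0,\delta-\lambda_*\}$. A deterministic algorithm computes the following in*

$$O\big(W(\log\log(4/\epsilon))^2\big)$$

*exact operations.*

*(a) A vector $d$ that is zero if $\lambda_*\ge0$, and otherwise satisfies*

$$Ad=0,\qquad\|d\|=1,\qquad g^Td\le0,\qquad d^THd\le(1-\epsilon)\lambda_*.$$

*(b) A shift $\sigma$ with $\sigma_*\le\sigma\le(1+\epsilon)\sigma_*$, and the feasible direction $s=-Z(Z^THZ+\sigma I)^{-1}Z^Tg$. This is the Newton direction whenever $\lambda_*\ge\delta$, and it always satisfies*

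$$-g^Ts\ge\frac{\|Z^Tg\|^2}{3\|Z^THZ\|+2\delta},\qquad\|Z^Tg\|\ge\delta\|s\|. \tag{6.1}$$

**Proof.** Run Algorithm 4.1, and set $d=0$ if $\lambda_*\ge0$. Otherwise apply Theorem 5.1 to $H/\sigma_0$ with accuracy $\epsilon/2$. After rescaling, this gives $c$ with $c\le\lambda_*\le c+\epsilon\sigma_0/2$. Since $\lambda_*<c+\epsilon\sigma_0$, a test at $c+\epsilon\sigma_0$ gives a unit vector $d\in\mathcal N$ with

$$d^THd<c+\epsilon\sigma_0\le\lambda_*+\epsilon|\lambda_*|.$$

A choice of sign completes (a).

For (b), apply the same estimation to $H-\delta I$. If $\lambda_*\ge\delta$, take $\sigma=0$. Otherwise we obtain $c$ with $c\le-\sigma_*\le c+\epsilon\sigma_*$, and take $\sigma=-c$. Factorize $H+\sigma I$ by Theorem 3.1 and set $s=-YD^{-1}Y^Tg$. This is the stated vector, since $Y=ZR$ for a nonsingular $R$.

Finally, $\sigma\le2\delta+2\|Z^THZ\|$. Hence the eigenvalues of $Z^THZ+\sigma I$ lie between $\delta$ and $3\|Z^THZ\|+2\delta$, which gives (6.1). ∎

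Both conclusions are best possible apart from $\epsilon$. No feasible unit vector has curvature below $\lambda_*$, and every symmetric $E$ with $\lambda_{\min}(Z^T(H+E)Z)\ge\delta$ has $\|E\|\ge\sigma_*$. To compare with (1.2), let $\lambda_*<0$ and put $\bar d=|d^THd|^{1/2}d$. Then

$$\|\bar d\|^2\le|\lambda_*|,\qquad\bar d^TH\bar d\le-(1-\epsilon)^2\lambda_*^2. \tag{6.2}$$

The following corollary evaluates $W$ for two standard kinds of sparsity.

**Corollary 6.1.** *Let $\gamma\in(\omega,3]$. The directions of Theorem 6.1 can be computed within the following bounds.*

*(a) Suppose that an ordering is given for which the symbolic Cholesky factor of $K$ has at most $\tau$ elements in each column, the diagonal included. Then $O(N\tau^2\ell^2)$ operations suffice with classical multiplication, and $O(N\tau^{\gamma-1}\ell^2)$ with subcubic multiplication.*

*(b) Suppose that the indices are attached to the points of a square or cubic grid, a bounded positive number to each, and that $K$ couples only equal or neighboring points. With subcubic multiplication, $O(N^{\gamma/2}\ell^2)$ and $O(N^{2\gamma/3}\ell^2)$ operations suffice, respectively.*

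**Proof.** For (a), we may assume that $\tau\le N$. The column patterns, placed on the elimination tree, form a tree decomposition. If there are several components, join them arbitrarily. Replace nodes of high degree by paths of copies. This gives an assembly tree with at most $2N$ nodes and at most $\tau$ indices in each front.

Contract edges one at a time, for as long as it is possible to keep all degrees at most three and to have no node made up of more than $\tau$ initial nodes. In the resulting tree, each edge of the matching in Lemma 2.1 covers more than $\tau$ initial nodes. The tree therefore has at most $12N/\tau$ edges. A front has at most $3\tau$ shared indices. It has at most $\tau$ internal indices, since the column of an internal index is one of the initial nodes merged into it. Thus there are $O(N/\tau)$ fronts of order $O(\tau)$, which proves (a).

For (b), nested dissection [Geo73] gives a binary tree with at most $2^i$ nodes at depth $i$. Their fronts have order $O((N/2^i)^{1/2})$ or $O((N/2^i)^{2/3})$, respectively. Since $\gamma>2$, the sum defining $W$ is bounded by a decreasing geometric series. ∎

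### 6.2. A curvilinear linesearch method

The directions can be used in a curvilinear search of the type analyzed by Moré and Sorensen [MS79]. Fix $\delta$ and $\epsilon$. At $x_k$, compute $s_k$ and $\bar d_k$ as above, with $\bar d_k=0$ if there is no feasible negative curvature. Put

$$\Delta_k=-g_k^Ts_k-\tfrac12\bar d_k^TH_k\bar d_k\ge0.$$

Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which

$$f(x_k+\alpha^2s_k+\alpha\bar d_k)\le f(x_k)-\tfrac14\alpha^2\Delta_k,$$

and set $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_k\bar d_k$. The standard argument recovers the conclusion of [FM90, Theorem 6.1], now with a bound on the work for the directions.

**Theorem 6.2.** *Let $f\in C^2$, let $x_0$ be feasible, and assume that $\{x:Ax=b,\ f(x)\le f(x_0)\}$ is compact. Assume that one assembly tree is valid for all KKT-matrices on this set. Then each pair of directions takes $O(W\ell^2)$ operations, and every limit point $\bar x$ of the iterates satisfies*

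$$Z^T\nabla f(\bar x)=0,\qquad\lambda_{\min}(Z^T\nabla^2f(\bar x)Z)\ge0.$$

**Proof.** The directions are bounded by (6.1) and (6.2), and both vanish if $\Delta_k=0$. Taylor's theorem, the inequality $g_k^T\bar d_k\le0$ and the uniform continuity of $\nabla^2f$ on bounded sets give

$$f(x_k+\alpha^2s_k+\alpha\bar d_k)\le f(x_k)-\alpha^2\Delta_k+o(\alpha^2),$$

uniformly in $k$. Hence $\alpha_k$ exists, and it is bounded away from zero on any subsequence on which $\Delta_k$ is. Since $\sum_k\alpha_k^2\Delta_k$ is finite, $\Delta_k\to0$. The conclusion follows from (6.1), (6.2) and continuity. ∎

## 7. Comparison with Restricted Pivoting

Two examples show that the gains over [FM90] could not be obtained by a sharper analysis of that algorithm.

The first concerns cost. Let $H=-I$ and $A=\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. With the constraint ordered last, $\tau=2$, so Corollary 6.1 gives $O(n)$ operations for fixed $\epsilon$. The only first pivot allowed by [FM90, Algorithm 4.1] pairs a variable with the constraint. It leaves the Schur complement $-(I+\mathbf 1\mathbf 1^T)$ of order $n-1$. Every later Schur complement has the form $-(I+a\mathbf 1\mathbf 1^T)$ with $a>0$. Thus $L$ has at least $(n-1)(n-2)/2$ nonzero elements for every admissible pivot order, and the elimination takes $\Theta(n^3)$ operations.

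The second concerns curvature. Losses of this kind are known for factorization methods in the unconstrained case, see Forsgren, Gill and Murray [FGM95]. Let $m=0$ and $n\ge3$. Let $L$ be unit lower triangular with $-1$ on its first two subdiagonals and zeros below them, and put

$$H=L\operatorname{diag}(1,\dots,1,-3)L^T.$$

No multiplier exceeds one in magnitude, so threshold pivoting accepts the natural order. Since $H_{nn}=-1$, we have $\lambda_*\le-1$. The direction of [FM90, Theorem 4.2] is a multiple of the last column $v$ of $L^{-T}$. The first component of $v$ is the $n$-th Fibonacci number, while $v^THv=-3$. Its Rayleigh quotient therefore tends to zero exponentially in $n$. Theorem 6.1 gives a Rayleigh quotient of at most $-1/2$ in $O(n)$ operations.

## 8. Discussion

Forsgren and Murray show that their pivot conditions are necessary when the directions are to be taken from a single $LBL^T$-factorization in the manner of Moré and Sorensen. Theorem 6.1 is consistent with this. The method uses local changes of basis and many factorizations, but for fixed $\epsilon$ their combined cost is $O(W)$.

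The results count exact operations, and no claim is made about bit complexity or rounding errors. The rank decisions in Lemma 3.1 and the characteristic polynomials in Lemmas 4.2 and 5.2 would need different treatment in floating-point arithmetic. The constants have not been optimized. Also, $W$ treats every front as dense, so for some patterns it exceeds the exact operation count of a sparse Cholesky factorization.

Two questions remain open. One is whether the factor $(\log\log(4/\epsilon))^2$ can be reduced to its first power. The other is whether the bound with $W=\sum_tn_t^3$ holds for all assembly trees with classical multiplication. Subcubic multiplication is needed here only to obtain the geometric decrease in (2.3) when a few large separators dominate the work.

## References

[BCS97] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, Berlin, 1997.

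[BFP+73] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Computer and System Sciences*, 7, 448–461, 1973.

[BL04] J. K. Bennighof and R. B. Lehoucq. An automated multilevel substructuring method for eigenspace computation in linear elastodynamics. *SIAM J. on Scientific Computing*, 25, 2084–2106, 2004.

[BNS78] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numerische Mathematik*, 31, 31–48, 1978.

[BP98] D. Bini and V. Y. Pan. Computing matrix eigenvalues and polynomial zeros where the output is real. *SIAM J. on Computing*, 27, 1099–1115, 1998.

[BS05] C. Bekas and Y. Saad. Computation of smallest eigenvalues using spectral Schur complements. *SIAM J. on Scientific Computing*, 27, 458–481, 2005.

[CG84] A. R. Conn and N. I. M. Gould. On the location of directions of infinite descent for nonlinear programming algorithms. *SIAM J. on Numerical Analysis*, 21, 1162–1179, 1984.

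[DR83] I. S. Duff and J. K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Transactions on Mathematical Software*, 9, 302–325, 1983.

[FGM95] A. Forsgren, P. E. Gill, and W. Murray. Computing modified Newton directions using a partial Cholesky factorization. *SIAM J. on Scientific Computing*, 16, 139–150, 1995.

[FHT21] M. Fürer, C. Hoppen, and V. Trevisan. *Efficient diagonalization of symmetric matrices associated with graphs of small treewidth.* arXiv:2109.02515, 2021.

[FM90] A. L. Forsgren and W. Murray. *Newton methods for large-scale linear equality-constrained minimization.* Report SOL 90-6, Department of Operations Research, Stanford University, 1990.

[For02] A. Forsgren. Inertia-controlling factorizations for optimization algorithms. *Applied Numerical Mathematics*, 43, 91–107, 2002.

[Fre91] G. N. Frederickson. Optimal algorithms for tree partitioning. In *Proc. 2nd ACM-SIAM Symposium on Discrete Algorithms*, pages 168–177, 1991.

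[Fre97] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM J. on Computing*, 26, 484–538, 1997.

[Geo73] A. George. Nested dissection of a regular finite element mesh. *SIAM J. on Numerical Analysis*, 10, 345–363, 1973.

[Gou99] N. I. M. Gould. On modified factorizations for large-scale linearly constrained optimization. *SIAM J. on Optimization*, 9, 1041–1063, 1999.

[Guy65] R. J. Guyan. Reduction of stiffness and mass matrices. *AIAA Journal*, 3, 380, 1965.

[HC98] N. J. Higham and S. H. Cheng. Modifying the inertia of matrices arising in optimization. *Linear Algebra and its Applications*, 275/276, 261–279, 1998.

[IMH82] O. H. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms*, 3, 45–56, 1982.

[Kel85] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoretical Computer Science*, 36, 309–317, 1985.

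[LV15] A. Louis and S. S. Vempala. *Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues.* arXiv:1511.03186, 2015.

[Meg83] N. Megiddo. Linear-time algorithms for linear programming in $R^3$ and related problems. *SIAM J. on Computing*, 12, 759–776, 1983.

[MS79] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, 16, 1–20, 1979.

[PC99] V. Y. Pan and Z. Q. Chen. The complexity of the matrix eigenproblem. In *Proc. 31st ACM Symposium on Theory of Computing*, pages 507–516, 1999.

[Ren87] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3, 90–113, 1987.

[Sol25] E. Solomonik. *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition.* arXiv:2504.20305, 2025.

[WB06] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106, 25–57, 2006.

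[Ye94] Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *J. Complexity*, 10, 271–280, 1994.
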